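# The Lovász $\vartheta$ function, sparse kernels and the price of multiple kernel learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász $\vartheta$ function of a graph is the least value of a one-class SVM over all kernels supported on the graph. We ask how many nonzero entries such a kernel needs. For fixed $\theta$, $\epsilon$ and an integer $m\ge2$, every $n$-vertex graph with $\vartheta\le\theta n$ has a kernel with $O(n^{1+1/m})$ entries and value at most $(1+\epsilon)\theta^{1/m}n$. For $\theta\le(2m)^{-m}$ this value is optimal in the worst case, even with $n^{1+\gamma}$ entries for any fixed $\gamma<1/(m-1)$. In particular, $n^{2-\delta}$ entries do not approximate $\vartheta$ within any absolute constant factor, even when $\vartheta$ is linear in $n$. In that same regime, a kernel with nonnegative entries can always be replaced by one with $O(n)$ entries and nearly the same value. We also determine the worst-case loss when a common orthogonal labelling of $M$ graphs is restricted to the best convex combination of labellings of the individual graphs.

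## 1 Introduction

Jethava, Martinsson, Bhattacharyya and Dubhashi [8], building on [12], expressed the Lovász $\vartheta$ function [11] as a kernel learning problem for the one-class SVM. Their aim was to handle large graphs. A gradient step for the SVM takes time proportional to the number of nonzero kernel entries, and their kernels have an entry for every edge. Are that many entries needed? Equivalently, does every graph have a sparse spanning subgraph with nearly the same $\vartheta$?

By Turán's theorem, a graph with $\vartheta\le t$ has at least $(n^2/t-n)/2$ edges. The question is therefore most interesting when $\vartheta$ is a constant fraction of $n$, where this obstruction is only linear. Cuts and Laplacian spectra are approximately preserved by $O(n)$ weighted edges [3]. The closest earlier result is that a bounded vector chromatic number is also approximately preserved by $O(n)$ edges [4, Corollaries 11–13]. That argument needs nonnegative multipliers on the edges, whereas those of $\vartheta$ have both signs. We know of no earlier sparsification theorem for $\vartheta$ itself.

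We show that $\vartheta$ behaves differently. Its worst-case accuracy improves in steps, at the budgets $n^{1+1/m}$ familiar from graph spanners [2].

### 1.1 Contributions

Let $\vartheta(G;s)$ be the best SVM value of a kernel for $G$ with at most $s$ nonzero off-diagonal entries. Our main result is that for every integer $m\ge2$ and all fixed $\frac1m<\gamma<\frac1{m-1}$ and $0<\theta\le(2m)^{-m}$,

$$\lim_{n\to\infty}\ \max_{|V(G)|=n,\ \vartheta(G)\le\theta n}\ \frac{\vartheta(G;n^{1+\gamma})}{n}=\theta^{1/m}.\tag{1}$$

For example, when $\theta\le1/16$, budgets of $n^{1.51}$ and $n^{1.99}$ entries give the same worst-case guarantee $\sqrt\theta\,n$.

**1.** Section 2 proves the upper bound in (1), in a form valid for every graph.

**2.** Section 3 shows that a nonnegative kernel of value $\omega_0$ can be replaced by a kernel of nearly the same value with $O(n^3/\omega_0^2)$ entries. This applies to the **SVM**$-\vartheta$ graphs of [8].

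**3.** Section 4 proves the lower bound in (1). The main difficulty is to make the hard graphs almost dense.

**4.** Section 5 treats the multiple kernel learning (MKL) restriction proposed in [8] for a union $G$ of $M$ graphs. With the best base kernels its value is at most $n^{1-1/M}\vartheta(G)^{1/M}$, and equality occurs.

These results concern which kernels exist. Our construction solves an SDP, so it is not a faster way to compute $\vartheta$.

**Notation** Graphs $G=(V,E)$ have $V=\{1,\dots,n\}$. We write $e$ for the all-ones vector, $J=ee^\top$, $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm, and $\operatorname{nnz}(K)$ for the number of nonzero off-diagonal entries. Let

$$\mathcal K(G)=\{K\succeq0:\ K_{ii}=1,\ K_{ij}=0\text{ if }i\ne j\text{ and }ij\notin E\}.$$

The one-class SVM value is

$$\omega(K)=\sup_{\alpha\ge0}\ \big(2e^\top\alpha-\alpha^\top K\alpha\big)=\sup_{\alpha\ge0,\ \alpha\ne0}\frac{(e^\top\alpha)^2}{\alpha^\top K\alpha},\tag{2}$$

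where the second form comes from optimizing the scale of $\alpha$. By [8, Theorem 2.1], $\vartheta(G)=\min_{K\in\mathcal K(G)}\omega(K)$. Thus $\vartheta(G;s)$ is the least $\vartheta(H)$ over spanning subgraphs $H$ with at most $s/2$ edges. The letter $C$ denotes absolute constants.

## 2 Lovász $\vartheta$ function and sparse kernel learning

A budget on $\operatorname{nnz}(K)$ is not a convex constraint. We compare it with a tolerance in the dual problem.

**Definition 2.1.** *An $\eta$-configuration of $G$ consists of unit vectors $c,v_1,\dots,v_n$ with $|v_i^\top v_j|\le\eta$ for all $ij\in E$. Its weights are $y_i=(c^\top v_i)^2$. Let $\beta_\eta(G)$ be the maximum of $\sum_i y_i$.*

By [11, Theorem 5], $\beta_0(G)=\vartheta(G)$. Changing signs, we always assume $r_i:=c^\top v_i\ge0$. The Gram matrix $W$ of the $v_i$ satisfies $W\succeq rr^\top$.

**Fact 2.1** ([3]; [4, Theorem 3]). *Let $Z=\sum_f Z_f$ be a finite sum of $n\times n$ positive semidefinite matrices, and let $0<\delta<1$. There are weights $s_f\ge0$, at most $Cn/\delta^2$ of them nonzero, with $Z\preceq\sum_f s_fZ_f\preceq(1+\delta)Z$.*

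**Lemma 2.1.** *For $0<\epsilon,\eta<1$ there is $K\in\mathcal K(G)$ with $\operatorname{nnz}(K)\le Cn/(\epsilon\eta)^2$ and $\omega(K)\le(1+\epsilon)\beta_\eta(G)$.*

*Proof.* Let $\beta$ be the maximum of $\langle J,X\rangle$ subject to

$$X\succeq0,\qquad\operatorname{tr}X=1,\qquad\begin{pmatrix}X_{ii}&X_{ij}/\eta\\X_{ij}/\eta&X_{jj}\end{pmatrix}\succeq0\quad(ij\in E).$$

Write an optimal $X$ as the Gram matrix of vectors $\sqrt{X_{ii}}\,v_i$, where the $v_i$ are unit vectors. If $X_{ii}=0$, take $v_i$ orthogonal to the others. Let $c$ be the direction of $\sum_i\sqrt{X_{ii}}\,v_i$. This is an $\eta$-configuration, and Cauchy–Schwarz gives $\beta=(\sum_i\sqrt{X_{ii}}\,c^\top v_i)^2\le\beta_\eta(G)$.

The point $X=I/n$ is strictly feasible. SDP duality therefore gives matrices $Z_f\succeq0$, one for each edge $f$ and supported on its endpoints, such that

$$J+\Lambda+N/\eta\preceq\beta I.$$

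Here $\Lambda$ and $N$ are the diagonal and off-diagonal parts of $Z=\sum_fZ_f$. The diagonal entries show that $\Lambda\preceq\beta I$. A $2\times2$ positive semidefinite matrix is at most twice its diagonal, so $Z\preceq2\beta I$.

Apply Fact 2.1 with $\delta=\epsilon\eta/2$, obtaining $Z'=\Lambda'+N'$. The diagonal of $Z'-Z$ is nonnegative, so $N'-N\preceq Z'-Z\preceq\epsilon\eta\beta I$. Hence $J+N'/\eta\preceq(1+\epsilon)\beta I$, that is,

$$K:=I-\frac{N'}{(1+\epsilon)\beta\eta}\succeq\frac{J}{(1+\epsilon)\beta}.$$

This $K$ lies in $\mathcal K(G)$ and has the stated sparsity, and (2) bounds its value. $\square$

Conversely, a kernel with sparse rows also bounds configurations with a small tolerance.

**Lemma 2.2.** *Take an $\eta$-configuration of $G$ and $K\in\mathcal K(G)$. Suppose each $i\in U\subseteq V$ has $y_i\ge\tau>0$ and at most $D$ nonzero off-diagonal entries in its row of $K$. Then*

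$$\sum_{i\in U}y_i\le\big(1+\eta\sqrt{D/\tau}\big)^2\,\omega(K).$$

*Proof.* Restrict all vectors and matrices to $U$; this cannot increase $\omega(K)$. Put $R=\operatorname{diag}(r)$ and $\lambda=\|RKR\|$. Then

$$\sum_jK_{ij}^2=(K^2)_{ii}\le\|K\|\le\lambda/\tau.$$

The Schur product theorem gives $RKR\preceq K\circ W$. Bounding the absolute row sums of $K\circ W$ by Cauchy–Schwarz, we get $\lambda\le1+\eta\sqrt{D\lambda/\tau}$. Therefore $\sqrt\lambda\le1+\eta\sqrt{D/\tau}$.

Finally, $y^\top Ky=r^\top RKRr\le\lambda\,e^\top y$. Taking $\alpha=y$ in (2) gives $e^\top y\le\lambda\,\omega(K)$. $\square$

**Theorem 2.1.** *Let $G$ have maximum degree $\Delta\ge1$ and $\vartheta(G)\le\theta n$, where $\theta\le1$. For every integer $m\ge2$ and $0<\epsilon<1$ there is $K\in\mathcal K(G)$ with*

$$\operatorname{nnz}(K)\le C\epsilon^{-4}\,n\,(\Delta/\theta)^{1/m},\qquad\omega(K)\le(1+\epsilon)\,\theta^{1/m}n.$$

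*Proof.* Put $\eta=\epsilon(\theta/\Delta)^{1/(2m)}$. Take an optimal $\eta$-configuration and let $U=\{i:y_i\ge\epsilon\theta^{1/m}\}$. The vectors $c^{\otimes m},v_i^{\otimes m}$ form an $\eta^m$-configuration with weights $y_i^m$.

Apply Lemma 2.2 to this configuration and an optimal kernel for $G$, with $D=\Delta$ and $\tau=\epsilon^m\theta$. Since $\eta^m\sqrt{D/\tau}=\epsilon^{m/2}\le\epsilon$,

$$\sum_{i\in U}y_i^m\le(1+\epsilon)^2\theta n.$$

Hölder's inequality gives $\sum_{i\in U}y_i\le(1+\epsilon)\theta^{1/m}n$. Adding the vertices outside $U$, we get $\beta_\eta(G)\le(1+2\epsilon)\theta^{1/m}n$. Now apply Lemma 2.1 and rescale $\epsilon$. $\square$

**Discussion:** Taking tensor powers is the polynomial kernel of SVM practice. Tensor products of labellings go back to [11], and shrinking small inner products by powering is a standard device; see [1]. Section 4 shows that the resulting loss in Theorem 2.1 is unavoidable.

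## 3 SVM$-\vartheta$ graphs: sparse kernels from nonnegative ones

The **LS** labelling of [8, 12] is the kernel $I+A/\rho$, where $A$ is the adjacency matrix and $\rho\ge-\lambda_{\min}(A)$. The **SVM**$-\vartheta$ graphs are those on which its value is $O(\vartheta)$. This kernel has nonnegative entries, and that property alone removes the loss in Theorem 2.1.

**Theorem 3.1.** *Let $K_0\in\mathcal K(G)$ have nonnegative entries, and put $\omega_0=\omega(K_0)$. For $0<\epsilon<1$ there is $K\in\mathcal K(G)$ with $\operatorname{nnz}(K)\le C\epsilon^{-6}n^3/\omega_0^2$ and $\omega(K)\le(1+\epsilon)\omega_0$.*

*If $G$ is triangle-free and $\omega_0\le n/4$, every $K\in\mathcal K(G)$ with $\omega(K)\le2\omega_0$ has $\operatorname{nnz}(K)\ge n^3/(16\omega_0^2)$.*

*Proof.* By (2), $\omega_0\le n$. Put $\tau=\epsilon\omega_0/n$ and $\eta=\epsilon\tau$. Take an optimal $\eta$-configuration and restrict everything to $U=\{i:y_i\ge\tau\}$.

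The matrix $W'=W-\epsilon rr^\top$ is nonpositive on edges, has diagonal at most $1$, and satisfies $W'\succeq(1-\epsilon)rr^\top$. Hence

$$(1-\epsilon)\,y^\top K_0y\le r^\top(K_0\circ W')r\le\sum_{i\in U}y_i.$$

By (2), $\sum_{i\in U}y_i\le\omega_0/(1-\epsilon)$. Thus $\beta_\eta(G)\le\omega_0/(1-\epsilon)+\epsilon\omega_0$. Lemma 2.1 gives the first claim after rescaling $\epsilon$.

In a triangle-free graph, the Gram vectors of $K$ at the neighbours of a vertex are orthonormal. Bessel's inequality gives $\sum_{j\ne i}K_{ij}^2\le1$. Consequently

$$n^2/\omega(K)\le e^\top Ke\le n+\sqrt{n\operatorname{nnz}(K)},$$

which gives the second claim. $\square$

**Discussion:** Theorem 3.1 is the counterpart, for the SVM value, of the result in [4] on the vector chromatic number. It shows that **SVM**$-\vartheta$ graphs with $\vartheta=\Omega(n)$ have kernels of linear size and value $O(\vartheta)$.

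Signed certificates can be far stronger than nonnegative ones, as shown in [13, Theorem 1.6(b)] using a result of Samorodnitsky. That separation does not by itself bound the number of entries a signed certificate needs.

## 4 Graphs on which sparse kernels fail

**Theorem 4.1.** *Fix integers $m\ge2$ and $p\ge1$, a rational $0<a\le1/(2m)$, and $\epsilon>0$. Put $q=m-1$ and $\gamma_p=2p/(2pq+1)$. There is $c_0>0$ such that, for all large $n$, some $n$-vertex graph $G$ of maximum degree $O(n^{q\gamma_p})$ satisfies*

$$\vartheta(G)\le(a^m+\epsilon)n,\qquad\vartheta(G;c_0n^{1+\gamma_p})\ge(a-\epsilon)n.$$

**Corollary 4.1.** *Equation (1) holds. The graphs attaining the maximum have $\vartheta(G)=(\theta+o(1))n$.*

*Proof.* The upper bound is Theorem 2.1. For the lower bound, choose $p$ with $\gamma_p>\gamma$, a rational $a<\theta^{1/m}$, and $\epsilon<\theta-a^m$. Apply Theorem 4.1 and let $a\to\theta^{1/m}$. The last assertion follows by applying Theorem 2.1 with any fixed $\theta'<\theta$. $\square$

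**The graph** Fix a small rational $0<\zeta\le1/2$. We will then choose a large constant $d$, and finally $\eta=\eta(n)\to0$. Constants in $O(\cdot)$ may depend on the parameters already fixed.

Give $\Omega=\mathbb Z_3^d\times S^{d-1}$ the uniform probability measure. For $x=(\sigma,u)$ and $x'=(\sigma',u')$ define

$$t=\frac1d\sum_{l=1}^d\cos\frac{2\pi(\sigma_l-\sigma_l')}3,\qquad g=u^\top u',\qquad f=t-t_0+\zeta g^p,$$

where $t_0=-a/(1-a)\in[-1/3,0)$. Sample $x_1,\dots,x_n$ independently, and join $i$ and $j$ when $|f(x_i,x_j)|\le\eta$.

The kernel $f$ supplies an $\eta$-configuration with weights close to $a$, which sparse kernels cannot exclude. A dense signed kernel can take $m-1$ derivatives across the band $|f|\le\eta$, and this will certify the value $a^m$. A plain band on a sphere contains only an $O(\eta)$ fraction of the pairs, which would lose a power of $n$. The discrete coordinate and the $p$-th power widen the band to $\eta^{1/p}$.

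Derivatives of surface measure appear in Schwartz's counterexample to spectral synthesis [16], and sampled sphere graphs appear in [6]. Our first lemma replaces the derivatives in $t$, which are unavailable on a discrete space, by derivatives in $g$.

**Lemma 4.1.** *There are numbers $\mu_0=a^{-m}-1$ and $\mu_\ell\ge-1$ for $\ell\ge1$, and a functional*

$$LF=\sum_{r=0}^Rb_r\,\partial_g^{\nu_r}F(t_r,g_r),$$

*with the following properties.*

- *Each $t_r$ is rational, $|t_r|,|g_r|<1/2$, and $t_r-t_0+\zeta g_r^p=0$.*
- *We have $g_0=0$ and $\nu_0=pq$, while $\nu_r<q$ for $r\ge1$.*
- *For all integers $\ell,k\ge0$, $\ |L(t^\ell g^k)-\mu_\ell\mathbf 1_{k=0}|\le\zeta$.*

*Proof.* Let $T\varphi$ be minus the value at $1$ of the order-$q$ Taylor polynomial of $\varphi(t)/t$ about $t_0$. This is a linear combination of $\varphi(t_0),\dots,\varphi^{(q)}(t_0)$. Since $(1-t_0)/t_0=-1/a$,

$$\mu_\ell:=T(t^\ell)=-t_0^{\ell-1}\sum_{h=0}^q\binom{\ell-1}h(-1/a)^h.$$

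Summing a geometric series gives $\mu_0=a^{-m}-1$. For $1\le\ell\le m$ the Taylor polynomial is exact, so $\mu_\ell=-1$. For $\ell=m+b$ with $b\ge1$, the terms alternate in sign and increase in size. The last term therefore bounds the sum:

$$|\mu_\ell|\le\binom{q+b}b\frac{a^b}{(1-a)^{q+b}}\le\Big(\frac{ma}{(1-a)^m}\Big)^b\le1.$$

It remains to approximate $\partial_t^hF(t_0,0)$, for each $h\le q$, by a functional of the stated form, uniformly over $F=t^\ell g^k$.

Give the monomial $s^ig^k$ weight $pi+k$, and let $\mathcal P$ be the span of the monomials of weight at most $pq$. We claim that the functionals

$$\partial_g^{pq}P(0,0),\qquad\partial_g^\nu P(-z^p,z)\quad(0\le\nu<q,\ \ z=1,\dots,pq+1)\tag{3}$$

span the dual of $\mathcal P$.

Suppose they all vanish on some $P\ne0$ in $\mathcal P$. Write $P=(s+g^p)^\nu P_1$ with $\nu$ maximal, so that $\nu\le q$. If $\nu<q$, then

$$0=\partial_g^\nu P(-z^p,z)=\nu!\,(pz^{p-1})^\nu P_1(-z^p,z)$$

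at $pq+1$ values of $z$. The polynomial $P_1(-z^p,z)$ has degree at most $pq$, so it is zero. Thus $s+g^p$ divides $P_1$, contradicting maximality. If $\nu=q$, then $P_1$ is a nonzero constant and $\partial_g^{pq}P(0,0)\ne0$. This proves the claim.

For $h\le q$, choose a combination $L_h$ of (3) that equals $\partial_s^hP(0,0)$ on $\mathcal P$. For $F=t^\ell g^k$ and small $\xi>0$, put

$$F_\xi(s,g)=F(t_0+\zeta\xi^ps,\ \xi g).$$

We have $|F|\le1$ on the complex polydisc $|t-t_0|\le1/2$, $|g|\le1$. By Cauchy's estimates and $\zeta\le1/2$, each coefficient of weight $w$ in $F_\xi$ has modulus at most $\xi^w$. The value of $L_h$ on a monomial grows at most exponentially with its weight. So the terms of weight above $pq$ contribute $O(\xi^{pq+1})$ to $L_hF_\xi$, and

$$(\zeta\xi^p)^{-h}L_hF_\xi=\partial_t^hF(t_0,0)+O(\xi),$$

uniformly in $\ell,k$. The left side has the required form, with points $(t_0,0)$ and $(t_0-\zeta(\xi z)^p,\xi z)$. Combine these functionals with the coefficients of $T$, and take $\xi$ rational and small. $\square$

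We next recall standard harmonic analysis on $\Omega$. The space $L^2(\Omega)$ has an orthogonal basis of products of a character of $\mathbb Z_3^d$, of Hamming weight $\ell$, and a spherical harmonic of degree $k$. A bounded kernel $\kappa(t,g)$ acts on such a product with eigenvalue

$$\mathbb E\,[\kappa(t,g)\,Q_\ell(t)\,P_k(g)],\tag{4}$$

where the expectation is over a random pair of points. The normalized Krawtchouk and Gegenbauer polynomials here are

$$Q_\ell(t)=\mathbb E_S(-1/2)^{|S\cap\{1,\dots,\ell\}|},\qquad P_k(g)=\mathbb E_z\big(g+\mathrm iz\sqrt{1-g^2}\big)^k.$$

In the first formula, $S$ is a uniform subset of $\{1,\dots,d\}$ of size $2d(1-t)/3$. In the second, $z\in[-1,1]$ has density proportional to $(1-z^2)^{(d-4)/2}$. The next lemma is a version of Schoenberg's limit [15] with derivatives.

**Lemma 4.2.** *Fix a rational $t$ with $|t|<1/2$ and an integer $\nu\ge0$. As $d\to\infty$ with $2d(1-t)/3$ an integer,*

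$$\max_{\ell\le d}|Q_\ell(t)-t^\ell|\to0,\qquad\sup_{k\ge0}\ \sup_{|g|\le1/2}|\partial_g^\nu(P_k(g)-g^k)|\to0.$$

*Proof.* For fixed $\ell$, the hypergeometric distribution converges to the binomial, giving $Q_\ell(t)\to t^\ell$. For all $\ell\ge\ell_0$ we have $|Q_\ell(t)|\le\mathbb E\,2^{-|S\cap\{1,\dots,\ell_0\}|}$, and the limit of the right side is at most $(5/6)^{\ell_0}$. Also $|t|^\ell\le2^{-\ell_0}$. This proves the first claim.

Put $H(g,z)=g+\mathrm iz\sqrt{1-g^2}$. For real $|g|\le1/2$ and $|z|<1$, we have $|H|^2\le1-\frac34(1-z^2)$. The function $H$ is holomorphic and Lipschitz on $|g|\le3/4$, $|z|\le2$. So $|H|\le1$ on a polydisc of radius $(1-z^2)/C$ about $(g,z)$.

Cauchy's estimates now give $|\partial_z\partial_g^\nu H^k|=O((1-z^2)^{-\nu-1})$, uniformly in $k$. Integrating from $0$ to $z$ and taking expectations,

$$|\partial_g^\nu(P_k(g)-g^k)|=O\big(\mathbb E\,|z|(1-z^2)^{-\nu-1}\big)=O(d^{-1/2}).\qquad\square$$

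The last lemma is a form of the cut norm sampling bound of [14].

**Lemma 4.3.** *Let $\psi$ be a bounded symmetric kernel on $\Omega$, with operator norm $\|\psi\|$ and $L^2(\Omega^2)$ norm $\|\psi\|_2$. Then*

$$\mathbb E\max_{u,v\in[-1,1]^n}\sum_{i\ne j}u_iv_j\psi(x_i,x_j)\le4n^2\|\psi\|+16n^{3/2}\|\psi\|_2.$$

*Proof.* For a uniformly bounded class of functions $F$ and at most $n$ independent samples, symmetrization and contraction [10] give

$$\mathbb E\sup_F\sum_i|F(x_i)|\le n\sup_F\|F\|_1+2\,\mathbb E\sup_F\sum_i\varepsilon_iF(x_i),\tag{5}$$

where the $\varepsilon_i$ are independent signs.

The sum over $i\ne j$ is four times the average, over subsets $S\subseteq V$, of the sum over $i\in S$, $j\notin S$. Fix $S$ and condition on the points outside it. Apply (5) to the functions $F_v=\sum_{j\notin S}v_j\psi(\cdot,x_j)$. The expected maximum for this $S$ is at most

$$n\,\mathbb E\max_v\|F_v\|_1+2\sum_{j\notin S}\mathbb E\Big|\sum_{i\in S}\varepsilon_i\psi(x_i,x_j)\Big|\le n\,\mathbb E\max_v\|F_v\|_1+2n^{3/2}\|\psi\|_2.$$

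Next, $\max_v\|F_v\|_1=\sup_{\|h\|_\infty\le1}\sum_{j\notin S}|(\psi h)(x_j)|$. By (5) again, its expectation is at most

$$n\|\psi\|+2\,\mathbb E\Big\|\sum_{j\notin S}\varepsilon_j\psi(\cdot,x_j)\Big\|_1\le n\|\psi\|+2\sqrt n\,\|\psi\|_2.$$

Combining the two bounds proves the lemma. $\square$

*Proof of Theorem 4.1.* Take $L$ from Lemma 4.1. By Lemma 4.2, we can fix $d\ge3$ such that:

- every $t_r$ occurs as a value of $t$, with some probability $\pi_r>0$;
- the derivatives of $P_k$ up to order $pq+1$ are bounded on $[-1/2,1/2]$, uniformly in $k$;
- $|L(Q_\ell P_k)-\mu_\ell\mathbf 1_{k=0}|\le2\zeta$ for all $\ell\le d$ and all $k$.

*Step 1: a signed kernel on the band.* Let $w$ be the density of $g$, and let $\phi$ be a smooth probability density supported in $[-1,1]$. Put $h_0=\eta^{1/p}$ and $h_r=\eta/p$ for $r\ge1$. For small $\eta$ define

$$\kappa(t,g)=\sum_{r=0}^Rb_r\,\frac{\mathbf 1_{t=t_r}}{\pi_r\,w(g)}\,\frac{(-1)^{\nu_r}}{h_r^{\nu_r+1}}\,\phi^{(\nu_r)}\Big(\frac{g-g_r}{h_r}\Big).$$

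On the support of the $r$-th term, $|g|\le1/2$ and $|f|=\zeta|g^p-g_r^p|\le\eta$. So $\kappa$ vanishes on non-edges.

The variables $t$ and $g$ are independent. By (4) and integration by parts, the eigenvalues of $\kappa$ are

$$\sum_rb_rQ_\ell(t_r)\int\phi(z)P_k^{(\nu_r)}(g_r+h_rz)\,dz=L(Q_\ell P_k)+O(\eta^{1/p}),$$

uniformly in $\ell,k$. Moreover $\|\kappa\|_2^2=O(\sum_rh_r^{-2\nu_r-1})=O(\eta^{-2q-1/p})$, because $\nu_0=pq$ and the other $\nu_r$ are below $q$.

Let $\kappa_0(x,x')=\sum_\chi\mu_{|\chi|}\chi(\sigma-\sigma')$, where $\chi$ runs over the characters of $\mathbb Z_3^d$ and $|\chi|$ is the Hamming weight. This real symmetric kernel does not depend on $\eta$, and its eigenvalues are $\mu_\ell\mathbf 1_{k=0}$. Hence, for small $\eta$, the difference $\psi=\kappa-\kappa_0$ satisfies

$$\|\psi\|\le3\zeta,\qquad\|\psi\|_2^2\le B\eta^{-2q-1/p},$$

with $B$ independent of $\eta$. Define $\eta$ by $B\eta^{-2q-1/p}=\zeta^2n$. Then $\eta^{-2}=\Theta(n^{\gamma_p})$.

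*Step 2: choosing the sample.* By Lemma 4.3 and Markov's inequality, with probability at least $1/2$,

$$\max_{u,v\in[-1,1]^n}\sum_{i\ne j}u_iv_j\psi(x_i,x_j)\le56\zeta n^2.\tag{6}$$

With probability $1-o(1)$, each $\sigma\in\mathbb Z_3^d$ occurs at most $(1+\zeta)3^{-d}n$ times.

For each value of $t$, the set of $g$ with $|f|\le\eta$ has length $O(\eta^{1/p})$, and $w$ is bounded. By Chernoff's bound, with probability $1-o(1)$ all degrees are $O(n\eta^{1/p})=O(n^{q\gamma_p})$. Fix a sample with these three properties.

*Step 3: $\vartheta(G)$ is small.* Take an optimal $0$-configuration, and let $Y$ be the Gram matrix of the vectors $(c^\top v_i)v_i$. These vectors have norm at most $1$, and $Y$ vanishes on edges. Writing $\vartheta=\vartheta(G)$, we have $\operatorname{tr}Y=\vartheta$ and $e^\top Ye\ge\vartheta^2$.

The kernel

$$\kappa_0+3^d\,\mathbf 1_{\sigma=\sigma'}-a^{-m}=\sum_{\chi\ne1}(\mu_{|\chi|}+1)\,\chi(\sigma-\sigma')$$

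is positive semidefinite. On our sample this gives

$$\big(\kappa_0(x_i,x_j)\big)_{ij}\succeq a^{-m}J-(1+\zeta)nI.$$

Grothendieck's inequality, whose constant is below $2$ [9], turns (6) into $|\sum_{i\ne j}\psi(x_i,x_j)Y_{ij}|\le112\zeta n^2$. Since $\kappa$ vanishes on non-edges and $Y$ on edges,

$$0=\sum_{i\ne j}\kappa(x_i,x_j)Y_{ij}\ge a^{-m}\vartheta^2-(1+\zeta)n\vartheta-112\zeta n^2-O(n).$$

The last term accounts for the diagonal of $\kappa_0$. So for large $n$, the ratio $z=\vartheta/n$ satisfies $a^{-m}z(z-a^m)\le114\zeta$. This implies $z\le a^m+114\zeta$.

*Step 4: every sparse kernel has large value.* The function $f$ is the sum of the positive constant $-t_0$ and the positive semidefinite kernels $t$ and $\zeta g^p$. Its diagonal value is $1-t_0+\zeta\ge1$. Normalize its Gram vectors, and let $c$ be the direction of the constant feature. This is an $\eta$-configuration of $G$ in which

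$$y_i=\frac{-t_0}{1-t_0+\zeta}\ge\frac a{1+\zeta}\ge\frac a2.$$

Put $D=a\zeta^2/(2\eta^2)$, and suppose $K\in\mathcal K(G)$ has $\operatorname{nnz}(K)\le\zeta Dn$. At least $(1-\zeta)n$ rows have at most $D$ nonzero off-diagonal entries. Lemma 2.2 with $\tau=a/2$ gives

$$\omega(K)\ge\frac{(1-\zeta)\,an}{(1+\zeta)^3}\ge(a-4\zeta)n.$$

Since $\zeta Dn=\Theta(n^{1+\gamma_p})$, choosing $\zeta\le\epsilon/114$ completes the proof. $\square$

**Discussion:** These graphs have maximum degree $\Delta=O(n^{q\gamma_p})$. A small multiple of $n\Delta^{1/(m-1)}$ entries therefore cannot go much below $an$. A large multiple reaches about $a^{m/(m-1)}n$, by Theorem 2.1 for $m\ge3$ and by keeping every edge for $m=2$. In terms of the degree, each step is thus located up to a constant factor.

## 5 Common orthogonal labellings and multiple kernel learning

Let $G$ be the union of graphs $G^{(1)},\dots,G^{(M)}$ on $V$. Their common orthogonal labellings are the kernels in $\mathcal K(G)$, and the best has value $\vartheta(G)$. To avoid this SDP, [8] uses convex combinations of one labelling per graph. To isolate the cost of that restriction, we allow the best base kernels:

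$$\mathrm{MKL}=\min\Big\{\omega\Big(\sum_l\delta_lK^{(l)}\Big):\ K^{(l)}\in\mathcal K(G^{(l)}),\ \delta_l\ge0,\ \sum_l\delta_l=1\Big\}.$$

The weight vectors of $0$-configurations of a graph form its theta body, whose antiblocker is the theta body of the complement [7]. Entropy splitting [5] then gives the following.

**Fact 5.1** ([5, 7]). *For every graph $H$ and probability vector $\pi$ on its vertices, there are $0$-configurations of $H$ and $\bar H$ whose weight vectors $y$ and $z$ satisfy $y\circ z=\pi$.*

**Theorem 5.1.** *We have $\vartheta(G)\le\mathrm{MKL}\le n^{1-1/M}\vartheta(G)^{1/M}$. For all positive integers $k,b$, the upper bound is attained by a family with $n=k^Mb$ and $\vartheta(G)=b$.*

*Proof.* The lower bound holds because each convex combination lies in $\mathcal K(G)$.

By (2), $1/\omega(K)$ is the minimum of $\pi^\top K\pi$ over probability vectors $\pi$. This expression is convex in $\pi$ and linear in $K$. The minimax theorem gives a single $\pi$ with $\pi^\top K\pi\le1/\mathrm{MKL}$ for every $l$ and every $K\in\mathcal K(G^{(l)})$.

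Apply Fact 5.1 to each $G^{(l)}$, obtaining $\pi=y^{(l)}\circ z^{(l)}$. The Gram matrix of the configuration with weights $z^{(l)}$ lies in $\mathcal K(G^{(l)})$. With products taken over the support of $\pi$, the AM–GM inequality gives

$$\frac1{\mathrm{MKL}}\ge\Big(\sum_i\pi_i\sqrt{z_i^{(l)}}\Big)^2\ge\prod_i\big(z_i^{(l)}\big)^{\pi_i}.$$

Put $\Pi=\prod_i\pi_i^{\pi_i}\ge1/n$. Then $\prod_i(y_i^{(l)})^{\pi_i}\ge\Pi\cdot\mathrm{MKL}$ for each $l$.

The tensor product of the configurations with weights $y^{(l)}$ is a $0$-configuration of $G$, with weights $y_i=\prod_ly_i^{(l)}$. By AM–GM again,

$$\vartheta(G)\ge\sum_iy_i\ge\prod_i(y_i/\pi_i)^{\pi_i}\ge\mathrm{MKL}^M\,\Pi^{M-1}\ge\frac{\mathrm{MKL}^M}{n^{M-1}}.$$

For equality, let $V=\{1,\dots,k\}^M\times\{1,\dots,b\}$, and let $G^{(l)}$ join vertices that differ in coordinate $l$. The union has an independent set of size $b$ and a cover by $b$ cliques, so $\vartheta(G)=b$.

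The Gram vectors of any $K\in\mathcal K(G^{(l)})$ split into $k$ orthonormal families of size $n/k$. Thus $e^\top Ke\le(k\sqrt{n/k})^2=kn$. This bound passes to convex combinations, and (2) gives $\mathrm{MKL}\ge n/k=n^{1-1/M}b^{1/M}$. $\square$

## 6 Conclusion

Both restrictions of kernel learning studied here replace the ratio $\vartheta/n$ by one of its roots in the worst case. Mixing labellings of $M$ graphs gives the $M$-th root. A budget of $n^{1+\gamma}$ entries, with $1/m<\gamma<1/(m-1)$, gives the $m$-th root when the ratio is a constant at most $(2m)^{-m}$.

We have not determined the sparse trade-off for larger ratios or for ratios tending to zero. We also do not know whether $o(n^2)$ entries always suffice to approximate $\vartheta$ within an additive $o(n)$. By (1), $n^{2-\delta}$ entries do not.
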